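# Graph Sketches: A Short Proof of Single-Pass Sparsification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cut sparsifier is a small weighted subgraph that preserves every cut of a graph up to a factor $1\pm\epsilon$. Ahn, Guha, and McGregor proved that a sparsifier can be recovered from $\tilde O(n\epsilon^{-2})$ random linear measurements, and hence in one pass over a stream of edge insertions and deletions.

We give a short, self-contained proof. For a stream fixed in advance, our algorithm succeeds with high probability, runs in polynomial time, and uses $O(n(\log^5 n+\epsilon^{-2}\log^4 n))$ bits, including its random bits. It applies to unweighted graphs, and to graphs with polynomially bounded weights when each update states the weight of its edge. The algorithm repeats a single step, which halves the slack in an upper bound on the cuts. The analysis rests on the cut-counting theorem of Fung et al., which we prove directly by packing balls. We use no connectivity sketches, martingales, splitting-off, Gomory–Hu trees, or generators for space-bounded computation. A variant handles multigraphs with polynomially many indistinguishable parallel edges in $O(n(\log^6 n+\epsilon^{-2}\log^5 n))$ words.

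**Categories and Subject Descriptors:** F.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Algorithms, Theory

**Keywords:** dynamic graph streams, linear sketches, cut sparsifiers, cut counting

## 1. INTRODUCTION

A graph on $n$ nodes has exponentially many cuts, yet a reweighted subgraph of nearly linear size can approximate all of them [5]. Such a *sparsifier* is a natural summary of a graph that is too large to store. Ahn, Guha, and McGregor [3] showed that it can be computed from a *sketch*, a short list of random linear measurements of the graph. Sketches can be updated under deletions and added across machines, so their theorem applies to both dynamic and distributed streams. This paper gives a simpler proof of it.

### 1.1 Sparsifiers from Sketches

To sparsify a graph $G$, one can keep each edge with probability inversely proportional to the connectivity of its endpoints. A sketch can reveal a kept edge if we supply a light cut containing it. The difficulty is that the connectivities and the light cuts are properties of the unknown graph.

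We take both from an arbitrary known graph $R$ whose cuts are at least as heavy as those of $G$. However poor this upper bound is, we can recover a sample $H$ whose error on each cut is at most a quarter of that cut's weight in $R$. On every cut, then,

$$G\;\le\;H+R/4\;\le\;G+R/2 .$$

So we replace $R$ by $H+R/4$ and repeat. Starting from a heavy path, $O(\log n)$ repetitions bring $R$ within a constant factor of $G$ on every cut that contains an edge of $G$. One more sample is the sparsifier.

### 1.2 Related Work

The proof in [3] has two layers. The first builds a rough sparsifier from $k$-connectivity witnesses, which rest on spanning-forest sketches and $\ell_0$-samplers [2]. It is analyzed by inserting a martingale bound into the sampling theorem of Fung et al. [8]. The second applies sparse recovery to the cuts of a Gomory–Hu tree of the rough sparsifier. Nisan's generator then supplies the randomness. We keep the central device of the second layer: adding node sketches to read the sampled edges across a cut.

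Several other proofs are known. Goel, Kapralov, and Post [10] also use spanning-forest sketches and [8], and they showed that limited independence can replace the generator. Guha, McGregor, and Tench [12] simplify [3] by alternately removing weakly connected edges and halving the rest. They still need spanning-forest sketches, $k$-connectivity witnesses, and a uniform sampling theorem. Kapralov et al. [13] obtain spectral sparsifiers using matrix concentration, heavy hitters, and a generator. The idea of improving a trivial approximation in $O(\log n)$ stages comes from their work and from Li, Miller, and Peng [15].

The closest work is that of Lin, Mirrokni, and Woodruff [16], who apply this idea to cuts. They sparsify $G$ plus a shrinking multiple of a star, using each sparsifier to choose the cuts queried for the next. They achieve $\tilde O(n\epsilon^{-2})$ space under arbitrary weight updates, improving [6], and also near-linear time, which we do not attempt. Their proof uses Gomory–Hu trees and a generator, and it quotes the cut-counting theorem of [8, 9]. The proof of that theorem in [9] relies on Mader's splitting-off theorem.

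### 1.3 Our Results and Roadmap

Section 2 fixes the model and the tools. Apart from textbook facts, we quote one result, a tail bound for sums with limited independence.

1. *Sparsifiers:* Section 3 proves the sparsification theorem in $O(n(\log^5 n+\epsilon^{-2}\log^4 n))$ bits, for unweighted graphs and for polynomially bounded weights that are stated in each update. This is the bound that [3, Theorem 3.4] obtains with a random oracle, and we need no oracle. It improves the oracle-free and weighted bounds [3, Theorems 3.7 and 3.8] by one and two logarithmic factors respectively.

   Two steps appear to be new. The first is a proof of the cut-counting theorem that never modifies the graph, and so needs no splitting-off (Lemma 3.1). The second is a refinement step that needs only an upper bound on $G$ (Lemma 3.4), so that every stage samples $G$ itself by the same procedure.

2. *Multigraphs:* The stream definition in [3] also permits indistinguishable parallel edges, although the analysis there treats unweighted graphs and weight classes (see [6, 16]). Section 4 covers polynomially bounded multiplicities in $O(n(\log^6 n+\epsilon^{-2}\log^5 n))$ words. This is the bound of [3, Theorem 3.7] with space counted in words. Section 3 does not depend on it.

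## 2. PRELIMINARIES

### 2.1 Model Definitions

Let $V=[n]$, let $W=n^{O(1)}$ be a known positive integer, and let $U$ consist of $W$ numbered parallel edges between each pair of nodes.

**DEFINITION 1 (DYNAMIC GRAPH STREAM).** *A* labeled stream *inserts and deletes members of $U$. Each member ends with net count $0$ or $1$, and those with count $1$ form the graph $G$. In an* unlabeled stream*, an update names only a pair of nodes. The final count of a pair lies in $\{0,\dots,W\}$ and is its multiplicity in $G$.*

For $W=1$, both are the usual dynamic stream of an unweighted graph. A *sketch* is a list of linear functions of the counts, so it can be maintained in one pass.

The stream is independent of the algorithm's random choices. "With high probability" means with failure probability at most $n^{-c}$, for any prescribed constant $c$. A word has $O(\log n)$ bits, and logarithms are to base 2. We assume $0<\epsilon\le1$ and $\epsilon^{-2}\log^2 n\le n$. If the latter fails, the table of all multiplicities fits within our space bounds.

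### 2.2 Graph Definitions and Notation

Weights are nonnegative. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one endpoint in $S$. In a weighted graph $X$, let $X[e]$ be the weight of $e$ and $X(S)$ the total weight of $\delta(S)$. Write $X\preceq Y$ if $X(S)\le Y(S)$ for all $S$. Put $L=\lceil\log(Wn^3)\rceil$.

**DEFINITION 2 (SPARSIFIER).** *A reweighted subgraph $H$ of $G$ is an $\epsilon$-sparsifier if $|H(S)-G(S)|\le\epsilon\, G(S)$ for all $S$.*

**DEFINITION 3 (GUIDE).** *A weighted graph $R$ on $V$ is a* guide *if $G(S)\le R(S)<2^L$ for all $S$.*

For an edge or pair $e$ with endpoints $u,v$, let $S_e$ be a minimum $u$-$v$ cut **in $R$**, chosen by a fixed rule, and let $\lambda_e=R(S_e)$. Connectivities in $G$ are never used.

### 2.3 Algorithmic Preliminaries

**THEOREM 2.1 (BELLARE AND ROMPEL [4]).** *Let $t\ge4$ be even, and let $Z$ be a sum of $t$-wise independent variables in $[0,1]$, with mean $\mu$. For every $A>0$,*
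$$\mathbb P[|Z-\mu|> A]\le 8\left((t\mu+t^2)/A^2\right)^{t/2}.$$

If $0<\eta\le1/2$ and $A=\eta\mu+t/\eta$, then $A^2\ge\max\{4t\mu,4t^2\}$. After rescaling, variables in $[0,b]$ therefore satisfy

$$\mathbb P\big[\,|Z-\mu|>\eta\mu+tb/\eta\,\big]\le 8\cdot2^{-t/2}.\tag{1}$$

Fix a large constant $c$ and an even integer $q=\Theta(\log n)$ with $2^{q/2}\ge(2n)^2n^c$. Let $r=nq$. Identify $U$ with a set of nonzero elements of the field $\mathbb F$ of order $2^L$. A random polynomial over $\mathbb F$ of degree less than $r$ gives an $r$-wise independent uniform hash function $U\to\{0,\dots,2^L-1\}$. It occupies $O(n\log^2 n)$ bits.

Our sketch is the classical syndrome of a BCH code [17]. For $A\subseteq U$, let $\sigma(A)=(\sigma_0,\dots,\sigma_{2k-1})$, where $\sigma_i=\sum_{e\in A}e^i\in\mathbb F$. Each bit of $\sigma(A)$ is the parity of a linear measurement of $A$ with coefficients in $\{0,1\}$.

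**LEMMA 2.1 (SPARSE RECOVERY).** *If $|A|\le k$, then $A$ can be computed from $\sigma(A)$ in polynomial time and $O(k^2)$ words.*

PROOF. For a polynomial $f(z)=\sum_{l=0}^k f_lz^l$ and $0\le i<k$, we have $\sum_l f_l\sigma_{i+l}=\sum_{e\in A}f(e)e^i$. By the Vandermonde determinant, these $k$ sums all vanish exactly when $f$ vanishes on $A$. Solve this linear system for $f$. Since $\prod_{e\in A}(z-e)$ is a solution, $A$ is the set of common roots of a basis of solutions. Test every member of $U$. □

## 3. SPARSIFICATION

In this section the stream is labeled. We first count cuts and deduce a sampling lemma. We then carry out the sampling with a sketch, and iterate.

### 3.1 Counting Cuts

Call $E\cap\delta(S)$ the *projection* of $S$ onto an edge set $E$. Up to the factor 2 in the base, the next lemma is the counting theorem of [8, 9]. The induction follows the contraction argument of Karger and Stein [14]. The pair to merge is found by packing disjoint balls, as in the dual bounds for Steiner forests [1, 11].

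**LEMMA 3.1 (COUNTING).** *Let $R$ be a weighted graph on $V$, and let $E$ be any set of edges on $V$ with $\lambda_e\ge\lambda>0$ for all $e\in E$. For each integer $a\ge1$, the sets $S$ with $R(S)\le a\lambda$ have at most $(2n)^{2a}$ distinct projections onto $E$.*

PROOF. Let $\mathcal F$ be a nonempty family of such sets with distinct projections. Let $d(u,v)$ be the fraction of its members that separate $u$ from $v$. Then $d$ satisfies the triangle inequality, and averaging $R(S)$ over $\mathcal F$ gives
$$\sum_{uv}R[uv]\,d(u,v)\le a\lambda .$$
Group nodes at distance zero into classes. Call a class *active* if an edge of $E$ joins it to another class. We show by induction on the number $m$ of active classes that
$$|\mathcal F|\le 4^a\binom{\max\{m,2a\}}{2a},$$
which is at most $(2n)^{2a}$. The projection of $S\in\mathcal F$ is determined by the active classes that $S$ contains. Thus $|\mathcal F|\le2^m$, which settles the case $m\le2a$.

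Suppose $m>2a$. Choose representatives $x_1,\dots,x_m$ of the active classes, and let $\Delta>0$ be the least distance between two of them. For $0\le s<\Delta/2$, the ball $B_i(s)=\{v:d(x_i,v)\le s\}$ contains exactly one active class. It therefore cuts an edge of $E$, so $R(B_i(s))\ge\lambda$. With $f_i(v)=\max\{0,\Delta/2-d(x_i,v)\}$, we get

$$\frac{m\lambda\Delta}{2}\le\sum_i\int_0^{\Delta/2}R(B_i(s))\,ds=\sum_{uv}R[uv]\sum_i|f_i(u)-f_i(v)| .$$

The inner sum is at most $d(u,v)$. Indeed, at most one $f_i$ is positive at any node. If at most one index contributes, the claim is the triangle inequality. Otherwise $f_i(u),f_j(v)>0$ for some $i\ne j$, and the sum is $\Delta-d(x_i,u)-d(x_j,v)\le d(u,v)$. Hence $\Delta\le2a/m$.

Discard the members of $\mathcal F$ that separate one closest pair of representatives. At least a $1-2a/m$ fraction remains. In the remaining family, classes are unions of old classes, every active class contains an old active class, and two old active classes have merged. So at most $m-1$ classes are active, and by induction
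$$|\mathcal F|\le\frac{4^a\binom{m-1}{2a}}{1-2a/m}=4^a\binom m{2a}.\qquad\square$$

### 3.2 Sampling with a Guide

As in [8, 9, 16], we take a union bound separately at each scale of connectivity. There are only $2^n$ cuts, so we never need more than $r$-wise independence.

**LEMMA 3.2 (SAMPLING).** *Let $R$ be a fixed guide, $\rho\ge1$, and $0<\eta\le1/2$. Let $X$ assign $r$-wise independent nonnegative integer weights to a fixed set of edges, where each $X[e]$ is either constant or always at most $\lambda_e/\rho$. With high probability, for all $S$,*
$$|X(S)-\mathbb EX(S)|\le\eta\,\mathbb EX(S)+\frac{4qL}{\eta\rho}\,R(S).$$

PROOF. Constant weights cause no error. Any other weight is sometimes at least 1, so its edge has $1\le\lambda_e<2^L$. Partition these edges into the sets $E_i=\{e:2^i\le\lambda_e<2^{i+1}\}$ for $0\le i<L$.

For each $i$ and each $a\in[n]$, consider the projections onto $E_i$ of the sets $S$ with $\min\{n,\lceil R(S)/2^i\rceil\}=a$. There are at most $(2n)^{2a}$ of them, by Lemma 3.1 if $a<n$ and trivially if $a=n$. Apply (1) to the total weight of each, with $t=aq\le r$ and $b=2^{i+1}/\rho$. The probability that any of these bounds fails is at most
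$$L\sum_{a\ge1}(2n)^{2a}\cdot8\cdot2^{-aq/2}\le16Ln^{-c}.$$

Suppose none fails, and fix $S$. If $E_i\cap\delta(S)$ is nonempty, then $R(S)\ge2^i$. Hence $a\le2R(S)/2^i$ and $tb\le4qR(S)/\rho$. The error on this projection is thus at most $\eta$ times its mean, plus $4qR(S)/(\eta\rho)$. Sum over $i$. □

A standard argument will bound the size of the sample.

**LEMMA 3.3 (SIZE).** *If $X\preceq2R$ and $\kappa>0$, then at most $2\kappa n$ edges have $X[e]>\lambda_e/\kappa$.*

PROOF. Let $B$ be the set of these edges, and choose $e\in B$ with least $\lambda_e$. Since $X(S_e)\le2\lambda_e$, at most $2\kappa$ edges of $B$ cross $S_e$. Delete them from $B$ and repeat. Each round increases the number of components of $(V,B)$, so there are fewer than $n$ rounds. □

### 3.3 One Refinement

The procedure in Fig. 1 has an accuracy parameter $\gamma\in(0,1]$. It needs the guide only after the stream has ended.

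> **Algorithm REFINE$_\gamma$**
>
> Let $\rho=\lceil16qL/\gamma^2\rceil$ and $k=4\rho$.
>
> 1. Choose an $r$-wise independent hash function $h:U\to\{0,\dots,2^L-1\}$. For $0\le j<L$, let $G_j=\{e\in G:h(e)<2^{L-j}\}$.
> 2. For each node $v$ and each $j$, maintain $\sigma(G_j\cap\delta(\{v\}))$.
> 3. Given a guide $R$, do the following for each pair $e=uv$.
>    - (a) Compute $S_e$ and $j=j_e=\lfloor\log\max\{1,\lambda_e/\rho\}\rfloor$.
>    - (b) Apply Lemma 2.1 to $\sum_{x\in S_e}\sigma(G_j\cap\delta(\{x\}))$.
>    - (c) Add each recovered edge between $u$ and $v$ to $H$, with weight $2^j$.

**Figure 1: The refinement step. Only Step 2 reads the stream.**

**LEMMA 3.4 (REFINEMENT).** *The sketch of* REFINE$_\gamma$ *occupies $O(\gamma^{-2}n\log^4n)$ bits. For any fixed guide $R$, with high probability the output is a reweighted subgraph $H$ of $G$ with at most $kn$ edges such that*
$$|H(S)-G(S)|\le\gamma R(S)\quad\text{for all }S.$$

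PROOF. We store $h$ and $2knL$ field elements, which gives the space bound.

Fix a pair $e$ and let $j=j_e$, which is less than $L$. Since $\mathbb F$ has characteristic 2, edges inside $S_e$ cancel, and the sum in Step 3(b) equals $\sigma(G_j\cap\delta(S_e))$. The expected size of this set is
$$2^{-j}G(S_e)\le2^{-j}R(S_e)=2^{-j}\lambda_e<2\rho .$$
By (1) with $\eta=1/2$, $t=q$, and $b=1$, its size is at most $3\rho+2q\le k$ with high probability, simultaneously for all pairs.

In that case every recovery is correct, and $H$ equals the graph $X$ given by $X[e]=2^{j_e}\mathbf 1[e\in G_{j_e}]$ for $e\in G$. These weights are $r$-wise independent with mean 1. Each is constant if $j_e=0$ and at most $\lambda_e/\rho$ otherwise. Lemma 3.2 with $\eta=\gamma/2$ bounds the error of $X$ by $\frac\gamma2G(S)+\frac\gamma2R(S)\le\gamma R(S)$.

In particular $H\preceq2R$. Each edge of $H$ has weight greater than $\lambda_e/(2\rho)$, so by Lemma 3.3 there are at most $4\rho n$ of them. □

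### 3.4 The Sparsifier

See Fig. 2 for the complete algorithm.

> **Algorithm SPARSIFY**
>
> 1. Maintain independent sketches for $L$ copies of REFINE$_{1/4}$ and one copy of REFINE$_{\epsilon/3}$.
> 2. Let $R_0$ be a path through $V$ whose edges have weight $Wn^2$.
> 3. For $i=1,\dots,L$, let $H_i$ be the output of copy $i$ with guide $R_{i-1}$, and set $R_i=H_i+R_{i-1}/4$.
> 4. Return the output $H$ of REFINE$_{\epsilon/3}$ with guide $R_L$.

**Figure 2: The sparsification algorithm. All sketches are built in the same pass.**

**THEOREM 3.1.** *Given one pass over a labeled stream,* SPARSIFY *returns, with high probability, an $\epsilon$-sparsifier with $O(\epsilon^{-2}n\log^2n)$ edges. It uses a non-adaptive linear sketch, polynomial time, and $O(n(\log^5n+\epsilon^{-2}\log^4n))$ bits, including random bits and post-processing.*

PROOF. We claim that, with high probability, each $R_i$ is a guide with
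$$R_i(S)\le2G(S)+2^{L-i}\quad\text{for all }S.$$
This holds for $R_0$, whose nontrivial cuts have weight at least $Wn^2$ and less than $Wn^3$. Suppose it holds for $R_{i-1}$. This graph is independent of the hash function of copy $i$, so Lemma 3.4 gives
$$G(S)\le H_i(S)+\tfrac14R_{i-1}(S)\le G(S)+\tfrac12R_{i-1}(S).$$
The right side is at most $2G(S)+2^{L-i}$. It is also less than $2^L$, because $G(S)\le2^{L-1}$. This proves the claim.

The last copy therefore returns $H$ with
$$|H(S)-G(S)|\le\tfrac\epsilon3\,(2G(S)+1).$$
If $G(S)\ge1$, this is at most $\epsilon G(S)$. If $G(S)=0$, then $H(S)=0$ because $H$ is a subgraph of $G$.

The $L+1$ sketches take the stated space. Each guide has $O(n\log^3n)$ edges, whose weights are multiples of $4^{-L}$ below $2^L$ and so fit in a word. We compute the cuts $S_e$ one at a time by shortest augmenting paths, in space linear in the size of the guide. Recovery takes $O(k^2)=O(kn)$ words, by our assumption on $\epsilon$. If a copy outputs more than $kn$ edges or a weight reaches $2^L$, we abort, so the resource bounds always hold. □

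### 3.5 Sparsifying a Weighted Graph

**THEOREM 3.2.** *The size, time, and space bounds of Theorem 3.1 also hold for graphs with edge weights in $[1,n^{O(1)}]$, provided that each insertion or deletion states the weight of its edge.*

PROOF. Let $M=\lceil3/\epsilon\rceil$. Treat an update to an edge of weight $w$ as updates to its copies numbered $1,\dots,\lfloor Mw\rfloor$. This is a labeled stream with $W=n^{O(1)}$. Run SPARSIFY with accuracy $\epsilon/3$, merge parallel copies, and divide the weights by $M$. Rounding and sparsification each change a cut by a factor within $1\pm\epsilon/3$. □

## 4. MULTIGRAPHS

In an unlabeled stream, we must keep or discard all copies of a pair together. Only REFINE has to change. At each level we move to the output as much weight as the sketch can certify. The remaining weights are small, so we can safely keep half of the pairs and double their weights.

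The alternation of removal and halving follows [12], and the telescoping estimate resembles multilevel debiasing [18]. The division of the error at a baseline level is taken from [16]. Carrying the remainder forward lets us avoid their unbiased weight estimates.

**LEMMA 4.1 (POINT QUERIES; cf. [2, 7]).** *For each integer $\kappa\ge1$ there is a linear sketch with $O(\kappa n\log n)$ counters and the following property. For a fixed graph $X$ with nonnegative integer weights, set $S$, and pair $e\in\delta(S)$, it returns an integer within $X(S)/\kappa$ of $X[e]$ with high probability.*

PROOF. Hash the pairs into at least $4\kappa$ buckets, pairwise independently. Each node has a counter for each bucket. A pair $uv$ with $u<v$ adds $X[uv]$ to its counter at $u$ and subtracts it at $v$. Sum the counters of $e$'s bucket over $S$. Up to a known sign, the result is $X[e]$ plus an error of expected absolute value at most $X(S)/(4\kappa)$. Apply Markov's inequality and take the median of $O(\log n)$ independent repetitions. □

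**THEOREM 4.1.** *Given one pass over an unlabeled stream, an $\epsilon$-sparsifier with $O(\epsilon^{-2}n\log^4n)$ edges can be computed with high probability from a non-adaptive linear sketch, in polynomial time and $O(n(\log^6n+\epsilon^{-2}\log^5n))$ words, including random bits.*

PROOF. It suffices to obtain the error bound of Lemma 3.4 with $O(\gamma^{-2}n\log^5n)$ words and $O(\gamma^{-2}n\log^4n)$ output edges. SPARSIFY and its analysis then apply as before.

Write $w_e$ for the multiplicity of the pair $e$. Let $J=L+q$, $\eta=\gamma/28$, $\rho=\lceil4qLJ/\eta^2\rceil$, and $\tau_e=\lfloor\lambda_e/(6\rho)\rfloor$. With these parameters, Lemma 3.2 gives

$$|X(S)-\mathbb EX(S)|\le\eta\,\big(\mathbb EX(S)+R(S)/J\big).\tag{2}$$

*The sketch.* Let $P_0$ be the set of all pairs. Form $P_{j+1}$ by keeping each pair of $P_j$ with probability $1/2$, using a fresh $r$-wise independent hash function. With high probability $P_J$ is empty. For each $j<J$, maintain an independent sketch from Lemma 4.1, with $\kappa=12\rho$, of $G$ restricted to $P_j$. Counters are kept modulo a sufficiently large polynomial in $n$. The total is $O(\gamma^{-2}n\log^5n)$ words.

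*The decoder.* Let $D_0=G$. For $j=0,\dots,J-1$:

1. For each $e\in P_j$, use the cut $S_e$ to obtain an estimate $x$ of $D_j[e]$. If $x>2\tau_e$, set $F_j[e]=x-\tau_e$. All other weights of $F_j$ are zero.
2. Define $Y_j=D_j-F_j$, and let $D_{j+1}$ be $2Y_j$ restricted to $P_{j+1}$.

Return $H=\sum_jF_j$. Only the graphs $F_j$ are stored. The sketch of $D_j$ is available by linearity, since $D_j$ is the restriction of $2^jG-\sum_{i<j}2^{j-i}F_i$ to $P_j$.

*The estimates.* Call level $j$ *accurate* if each of its estimates has error at most $\tau_e$. If levels $0,\dots,j$ are accurate, then
$$0\le Y_j[e]\le\min\{2^jw_e,3\tau_e\},\qquad F_j[e]>0\ \Rightarrow\ D_j[e]>\tau_e .$$
Define $Z_j[e]=\min\{2^jw_e,6\tau_e\}\,\mathbf 1[e\in P_j]$. Its mean is at most $w_e$, so (2) gives $Z_j\preceq2R$ with high probability. If the levels before $j\ge1$ are accurate, then $D_j\le Z_j$ edge by edge. Also $D_0\preceq R$.

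The graph $D_j$ is independent of the bucket hashes at level $j$. Whenever $D_j\preceq2R$, Lemma 4.1 therefore gives integer errors of at most $2\lambda_e/(12\rho)$, and hence at most $\tau_e$. By induction, all levels are accurate with high probability. Then $H$ is a subgraph of $G$. By Lemma 3.3 applied to $D_j$, each $F_j$ has at most $12\rho n$ edges.

*The error.* Since $D_J=0$, we have
$$H-G=\sum_{j<J}(D_{j+1}-Y_j).$$
For each pair with $w_e>0$, let $b_e\le L$ be the least $j\ge0$ with $2^jw_e>\tau_e$. We split its terms at $b_e$.

For $j<b_e$ we have $F_j[e]=0$. These terms telescope to $X[e]-w_e$, where $X[e]=2^{b_e}w_e\mathbf 1[e\in P_{b_e}]$. This weight has mean $w_e$ and is either constant or at most $2\tau_e$. By (2), these terms contribute at most $2\eta R(S)$ to the error on $S$.

For the other terms at level $j$, let a prime denote restriction to the pairs with $b_e\le j$. Condition on the randomness through level $j$, with those levels accurate. This fixes $Y_j$ and leaves the next halving fresh. By (2), halving $Y'_j$ causes error at most $\eta(Y'_j(S)+R(S)/J)$. A separate, unconditional application of (2) to $Z'_j$ gives
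$$Y'_j(S)\le Z'_j(S)\le2\,\mathbb EZ'_j(S)+R(S)/J .$$
Finally,
$$\sum_j\mathbb EZ'_j[e]\le6\tau_e\sum_{j\ge b_e}2^{-j}\le12w_e .$$
Summing over $j$, these terms contribute at most $\eta(24G(S)+2R(S))\le26\eta R(S)$. The total error is at most $28\eta R(S)=\gamma R(S)$. □

## 5. REFERENCES

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.*, 24(3), 1995.

[2] K. J. Ahn, S. Guha, and A. McGregor. Analyzing graph structure via linear measurements. In *SODA*, 2012.

[3] K. J. Ahn, S. Guha, and A. McGregor. Graph sketches: Sparsification, spanners, and subgraphs. In *PODS*, 2012.

[4] M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. In *FOCS*, 1994.

[5] A. A. Benczúr and D. R. Karger. Approximating s-t minimum cuts in $\tilde O(n^2)$ time. In *STOC*, 1996.

[6] Y. Chen, S. Khanna, and H. Li. On weighted graph sparsification by linear sketching. In *FOCS*, 2022.

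[7] G. Cormode and S. Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*, 55(1), 2005.

[8] W. S. Fung, R. Hariharan, N. J. A. Harvey, and D. Panigrahi. A general framework for graph sparsification. In *STOC*, 2011.

[9] W. S. Fung and N. J. A. Harvey. Graph sparsification by edge-connectivity and random spanning trees. arXiv:1005.0265, 2010.

[10] A. Goel, M. Kapralov, and I. Post. Single pass sparsification in the streaming model with edge deletions. arXiv:1203.4900, 2012.

[11] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 24(2), 1995.

[12] S. Guha, A. McGregor, and D. Tench. Vertex and hyperedge connectivity in dynamic graph streams. In *PODS*, 2015.

[13] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford. Single pass spectral sparsification in dynamic streams. In *FOCS*, 2014.

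[14] D. R. Karger and C. Stein. A new approach to the minimum cut problem. *J. ACM*, 43(4), 1996.

[15] M. Li, G. L. Miller, and R. Peng. Iterative row sampling. In *FOCS*, 2013.

[16] H. Lin, V. Mirrokni, and D. P. Woodruff. Near-optimal space and time cut sparsification in turnstile streams. arXiv:2611.03604, 2026.

[17] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[18] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.
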